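# Exact dimension threshold for local reduction of tame semi-infinite second-order cone programs under polynomial perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local reduction methods for semi-infinite programs with infinitely many second-order cone constraints (SISOCPs) presuppose that the solution has finitely many active indices, all nondegenerate. We determine how much randomness in the data guarantees this. We consider problems in $n$ variables with tame $C^2$ data, such as semialgebraic or real-analytic data, and a compact index set satisfying the linear independence constraint qualification. We add a linear function to the objective and a polynomial of degree at most $d\ge1$ in the index to the constraint. For a cone of dimension $m\ge3$, almost every such perturbation makes local reduction valid at all KKT points, provided that $n\le 2d$ for even $d$ and $n\le 2d+1$ for odd $d$. In this range, the constraint almost surely meets the apex of the cone at a KKT point only at vertices of the index set. Both bounds are exact: with one more variable, there is a linear problem indexed by a cube in which a whole edge is active under every small perturbation. For $m\le2$, the exact bound is $n\le d$.

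**Keywords.** semi-infinite programming; second-order cone constraints; local reduction; genericity; o-minimal structure

## 1 Introduction

We are concerned with the following family of semi-infinite programs:

$$
\mathrm{SISOCP}(b,c):\qquad
\begin{aligned}
&\underset{x\in X}{\text{Minimize}} && f(x)+c^\top x\\
&\text{subject to} && g(x,t)+b(t)\in\mathcal K^m\quad\text{for all } t\in T.
\end{aligned}
\tag{1.1}
$$

Here $X\subseteq\mathbb R^n$ is open, $T:=\{t\in\mathbb R^\ell\mid h_i(t)\ge0,\ i=1,\dots,p\}$ is nonempty and compact, and $f:X\to\mathbb R$, $g:X\times\mathbb R^\ell\to\mathbb R^m$ and $h_i:\mathbb R^\ell\to\mathbb R$ are $C^2$. The set $\mathcal K^m:=\{(y_1,\tilde y)\in\mathbb R\times\mathbb R^{m-1}\mid y_1\ge\|\tilde y\|\}$ is the second-order cone (SOC), with $\mathcal K^1:=\mathbb R_+$. The perturbation consists of a vector $c\in\mathbb R^n$ and a polynomial map $b:\mathbb R^\ell\to\mathbb R^m$ of total degree at most $d\ge1$.

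Okuno and Fukushima [14] solve SISOCPs by replacing the constraint locally with finitely many SOC constraints at moving indices. Their analysis assumes that the relevant minimizers of a lower-level problem are finite in number, nondegenerate, and away from the apex of the cone. They test the method on problems in ten variables whose constraints are random polynomials of degree five. This suggests a question: *for which numbers of variables does a random polynomial of degree $d$ suffice to justify the reduction?*

For scalar constraints, the genericity of local reduction in spaces of smooth functions goes back to Jongen and Zwier [13]. Versions for generalized semi-infinite programs were proved in [9, 12]. Those results allow perturbations from an infinite-dimensional space. They also do not apply directly to (1.1). Written with scalar inequalities, (1.1) must remain affine in an auxiliary index on a sphere, and a contact with the apex makes that whole sphere active.

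Finite-dimensional perturbations have been studied for nonlinear programs [15], tame problems [2, 3, 7] and bilevel programs [11]. In particular, generic tame problems have a smooth active manifold [2, 7]. This does not imply that finitely many indices are active, as the examples in Section 5 show.

In this paper, we answer the question for tame data, assuming the linear independence constraint qualification on $T$. Put

$$
N(d,m):=\begin{cases} d & (m\le2),\\ 2d & (m\ge3,\ d\text{ even}),\\ 2d+1 & (m\ge3,\ d\text{ odd}).\end{cases}
\tag{1.2}
$$

If $n\le N(d,m)$, then local reduction is valid at every KKT point for almost every $(b,c)$ (Theorem 4.6). If $n>N(d,m)$, it fails for some convex problem and all small $(b,c)$ (Theorem 5.1). Thus the curvature of the cone essentially doubles the admissible number of variables. The threshold does not depend on $\ell$, nor on $m$ once $m\ge3$. To our knowledge, neither this threshold nor the generic avoidance of the apex has been established before.

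The proof turns a persistent failure of reduction into a linear relation among values of polynomials at active indices. Such a relation needs at least $d+2$ terms, which settles the case $m\le2$. For $m\ge3$, a short relation forces the normals at its nodes onto a polynomial curve in the boundary of the cone, and we show that this cannot persist. The initial dimension count is in the spirit of [2, 7]. The differentiation of moving contact points is borrowed from the theory of weakly defective varieties [5].

Section 2 defines the reducibility property. Section 3 classifies short relations, and Section 4 proves the genericity theorem. Section 5 gives the examples showing exactness and an application to random test problems. Section 6 closes with some remarks.

We write $\Pi_d$ for the polynomials in $t$ of degree at most $d$, and $\mathcal P:=\Pi_d^m$. The univariate polynomials of degree at most $j$ are denoted by $\mathbb R[\tau]_j$. We let $J:=\mathrm{diag}(1,-1,\dots,-1)$ and $\mathbf e:=(1,0,\dots,0)^\top$, and we let $\mathbb S$ be the unit sphere in $\mathbb R^{m-1}$. When $m=1$, the set $\mathbb S$ is a single point and $(1,u)$ means $1$. A prime denotes the derivative with respect to the index. "Almost every" refers to Lebesgue measure.

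## 2 Local reduction of the perturbed SISOCP

Let $I_a(t):=\{i\mid h_i(t)=0\}$. We work under the following assumption.

**Assumption 2.1.**

(a) *The vectors $\nabla h_i(t)$ $(i\in I_a(t))$ are linearly independent for every $t\in T$.*

(b) *The data are tame: the restrictions of $f$, $g$ and $h_i$ to compact boxes in their domains are all definable in one o-minimal expansion of the real field.*

Condition (b) covers semialgebraic and real-analytic functions [6]. By (a), each face $T_I:=\{t\in T\mid I_a(t)=I\}$ is a $C^2$ manifold, with tangent space
$$C(t):=\{\xi\mid \nabla h_i(t)^\top\xi=0,\ i\in I_a(t)\}.$$
We call $t$ a *vertex* if $C(t)=\{0\}$. The tangent cone of $T$ at $t$ is denoted by $D(t)$.

For $z=(x,b)$, put
$$
\gamma(z,t):=g(x,t)+b(t),\qquad \lambda(z,t):=\gamma_1(z,t)-\|\tilde\gamma(z,t)\|.
$$
The lower-level problem is to minimize $\lambda(z,\cdot)$ over $T$. We call $z$ *feasible* if $\lambda(z,\cdot)\ge0$ on $T$, and we then let $A(z):=\{t\in T\mid\lambda(z,t)=0\}$ be the set of active indices.

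An active index $t$ is an *apex index* if $m\ge2$ and $\gamma(z,t)=0$. Otherwise it is a *smooth index*. Let $E_t$ be the span of the vectors in $\mathcal K^m$ that are orthogonal to $\gamma(z,t)$. Thus $E_t=\mathbb R^m$ at an apex index, and $E_t=\mathbb R(1,u)$ with $u=-\tilde\gamma/\|\tilde\gamma\|$ at a smooth index.

A feasible $x$ is a *KKT point* of (1.1) if
$$
\nabla f(x)+c=\sum_j\nabla_xg(x,t_j)\eta_j
\tag{2.1}
$$
for finitely many $t_j\in A(z)$ and $\eta_j\in E_{t_j}\cap\mathcal K^m$.

Part (a) of the next definition is that of [14, Definition 2.1]. Part (b) treats the case excluded there.

**Definition 2.2** (Nondegeneracy)**.** *An active index $t$ is nondegenerate in either of the following cases.*

(a) *It is smooth, the lower-level multipliers $\alpha_i$ $(i\in I_a(t))$ are positive, and the Hessian $\nabla^2_{tt}l$ of $l:=\lambda-\sum_i\alpha_ih_i$ is positive definite on $C(t)$.*

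(b) *It is an apex index and a vertex, and $\gamma'(z,t)\xi\in\operatorname{int}\mathcal K^m$ for all $\xi\in D(t)\setminus\{0\}$.*

**Definition 2.3** (Reducibility)**.** *A feasible $z=(x,b)$ is reducible if*

(a) *every active index is nondegenerate, and*

(b) *the map $(\eta_t)\mapsto\sum_t\nabla_xg(x,t)\eta_t$ is injective on the algebraic direct sum $\bigoplus_{t\in A(z)}E_t$.*

Condition (b) implies $\sum_{t\in A(z)}\dim E_t\le n$, so $A(z)$ is finite.

Fix $b$. As in [14], let $T_\varepsilon(x)$ be the set of lower-level local minimizers whose values are within $\varepsilon$ of the minimum. The next proposition justifies the name.

**Proposition 2.4.** *Suppose that Assumption 2.1(a) holds and that $(\bar x,b)$ is reducible, with active indices $\bar t_1,\dots,\bar t_r$, where $r\ge1$. For every sufficiently small $\varepsilon>0$, there are a neighborhood $U$ of $\bar x$ and $C^1$ functions $t_j:U\to T$ with $t_j(\bar x)=\bar t_j$ such that*
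$$T_\varepsilon(x)=\{t_1(x),\dots,t_r(x)\}\qquad(x\in U).$$
*Hence, on $U$, the constraint in (1.1) is equivalent to $g(x,t_j(x))+b(t_j(x))\in\mathcal K^m$ for $j=1,\dots,r$.*

*Proof.* At a smooth index, the implicit function theorem gives a neighborhood $V_j$ of $\bar t_j$ and a $C^1$ function $t_j(x)$ that is the only lower-level local minimizer in $V_j$ for $x$ near $\bar x$; see [10].

At an apex index, use $y_i=h_i(t)$ $(i\in I_a(\bar t_j))$ as coordinates, so that $T$ is locally an orthant. Near $(\bar x,\bar t_j)$, all the vectors $\partial\gamma/\partial y_i$ lie in $\operatorname{int}\mathcal K^m$. Hence $\lambda$ is strictly increasing in each $y_i$, and the same conclusion holds with $t_j(x)\equiv\bar t_j$.

Outside $\bigcup_jV_j$, we have $\lambda(\bar x,b,\cdot)\ge3\varepsilon_0$ for some $\varepsilon_0>0$. Given $\varepsilon\le\varepsilon_0$, choose $U$ so small that $\lambda\ge2\varepsilon_0$ outside $\bigcup_jV_j$ and $|\lambda(x,b,t_j(x))|\le\varepsilon/2$ for all $j$. The assertion follows. □

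## 3 Linear relations among values of polynomials

A *configuration* consists of the evaluations $q\mapsto q(t_j)$ at distinct nodes $t_1,\dots,t_r\in\mathbb R^\ell$, possibly together with one derivative $q\mapsto q'(t_1)\xi$, where $\xi\neq0$. Its *length* $k\in\{r,r+1\}$ is the number of functionals. A line *carries* an evaluation if it contains the node. It carries the derivative if it contains $t_1$ and $t_1+\xi$.

The first lemma is classical; see [8] and [1, Lemma 34]. We include a proof for the form we need.

**Lemma 3.1.** (a) *Let $d\ge0$. If a configuration of length $k\le2d+1$ is linearly dependent on $\Pi_d$, then some line carries at least $d+2$ of its functionals. In particular, configurations of length at most $d+1$ are independent.*

(b) *Let $d\ge1$. If $k\le2d+2$ and the linear dependences on $\Pi_d$ form a space of dimension at least two, then one line carries every functional that occurs in any dependence.*

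*Proof.* (a) Suppose that no line carries $d+2$ functionals. Fix a node $t_j$ and sort the other nodes into classes according to the line joining them to $t_j$. There are at most $2d$ such nodes, and each class has at most $d$ members. List them class by class, and group the $i$th with the $(i+d)$th. This gives at most $d$ groups of size one or two, and two nodes in a group lie in different classes. For each group, some affine function vanishes on the group but not at $t_j$. The product of these functions belongs to $\Pi_d$ and vanishes at every node except $t_j$.

If the derivative is present, repeat the construction at $t_1$, counting $t_1$ itself in the class of the line $t_1+\mathbb R\xi$. The same bounds hold. For the group containing $t_1$, choose an affine function that vanishes on the group and has nonzero derivative along $\xi$. The product now vanishes at all nodes and has nonzero derivative along $\xi$ at $t_1$. These polynomials show that the configuration is independent.

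(b) Some nonzero dependence omits the last functional, which we take to be the derivative if it is present. By (a), some line $L$ carries at least $d+2$ functionals, so at most $d$ are not carried by $L$.

Choose an affine function $\theta$ that vanishes on $L$ and at no node outside $L$. If the derivative is present with $t_1\in L$ and $t_1+\xi\notin L$, require also $\theta'\xi\ne0$. Apply any dependence to $\theta q$ with $q\in\Pi_{d-1}$. The functionals carried by $L$ vanish. By the product rule, the others become an invertible triangular combination of a configuration of length at most $d$, applied to $q$. That configuration is independent on $\Pi_{d-1}$ by (a), so their coefficients are zero. □

**Lemma 3.2.** *Let $w\in\mathbb R[\tau]_e^m$ have no nonconstant factor common to all its components, and let $\deg w_1=e\ge1$. For $j\ge e-1$, the map $y\mapsto w^\top Jy$ from $\mathbb R[\tau]_j^m$ to $\mathbb R[\tau]_{j+e}$ is onto.*

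*Proof.* By Bézout's identity, any $q\in\mathbb R[\tau]_{j+e}$ equals $w^\top Jy$ for some polynomial vector $y$. Reduce $y_2,\dots,y_m$ modulo $w_1$, absorbing the quotients into $y_1$. Their degrees are then at most $e-1$. It follows that $\deg(w_1y_1)\le j+e$, so $\deg y_1\le j$. □

By a *relation* we mean an identity
$$
\eta_0^\top\beta'(t_1)\xi+\sum_{j=1}^r\eta_j^\top\beta(t_j)=0\qquad\text{for all }\beta\in\mathcal P
\tag{3.1}
$$
on a configuration, where the first term is omitted if there is no derivative. The *leading vector* at $t_j$ is $\eta_j$, except that it is $\eta_0$ at $t_1$ when the derivative is present. In that case $t_1$ has multiplicity two, and all other nodes have multiplicity one. We require all leading vectors to be nonzero. By Lemma 3.1(a), every relation has length $k\ge d+2$.

A node is *null* if its leading vector $\eta$ satisfies $\eta^\top J\eta=0$ and, in the case of a double node, also $\eta_0^\top J\eta_1=0$. Let $a$ be the total multiplicity of the nodes that are not null.

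**Proposition 3.3.** *Let $m\ge3$, and let (3.1) be a relation with $k+a\le N(d,m)+1$. Then one of the following holds.*

(I) *We have $r\ge d+1$, and all leading vectors are multiples of one vector $(1,u)$ with $u\in\mathbb S$.*

(II) *The nodes lie on a line $L$. Let $\tau$ be a coordinate of $t$ that is nonconstant on $L$, and let $\tau_j$ be its value at $t_j$. There is $w\in\mathbb R[\tau]_e^m$, with no nonconstant common factor and with $w_1$ positive and monic of degree $e$, such that*
$$
w^\top Jw\equiv0,\qquad 2\le e\le d-1,\qquad r\ge d+e+1,
$$
*and the leading vector at each $t_j$ is a multiple of $w(\tau_j)$.*

*Proof.* We have $r\ge k-1\ge d+1$. Also $a\le2d+2-k<k$, so some node is null. If all the vectors $\eta_j$ in (3.1) are parallel, then (I) follows.

Otherwise, the $m$ components of (3.1) give two independent scalar dependences. By Lemma 3.1(b), one line $L$ carries the whole configuration. Rescale $\xi$ and $\eta_0$ so that $\beta'\xi$ is the derivative with respect to $\tau$ along $L$, and put
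$$
\rho(\tau):=\frac{\eta_0}{(\tau-\tau_1)^2}+\sum_{j=1}^r\frac{\eta_j}{\tau-\tau_j}.
$$
The coefficient of $\tau^{-i-1}$ in the expansion of $\rho$ at infinity is $i\tau_1^{i-1}\eta_0+\sum_j\tau_j^i\eta_j$. By (3.1), it vanishes for $0\le i\le d$.

Let $\omega$ be the monic polynomial of degree $k$ whose roots are the $\tau_j$ with their multiplicities. Then $W:=\omega\rho$ is a polynomial vector of degree at most $k-d-2$, and $W(\tau_j)$ is a nonzero multiple of the leading vector at $t_j$.

At a null node, the pole order of $\rho^\top J\rho$ is at most the multiplicity of the node. Hence $W^\top JW$ has at least $k-a$ zeros, counted with multiplicity. Its degree is at most $2(k-d-2)$, which is less than $k-a$ because $k+a\le2d+2$. Therefore $W^\top JW\equiv0$.

Divide $W$ by the greatest common divisor of its components to obtain $w$, of degree $e\le k-d-2$. Since $w_1^2=\|\tilde w\|^2$ and $w$ never vanishes, $w_1$ has degree $e$ and no real root. Thus $e$ is even, and we may scale $w$ so that $w_1$ is monic and positive. Moreover, $r\ge k-1\ge d+e+1$.

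If $d$ is even, then $k\le2d+1$ gives $e\le d-1$. If $d$ is odd, then $k\le 2d+2$ gives $e\le d$, and $e\le d-1$ follows by parity. We obtain (I) if $e=0$ and (II) otherwise. □

## 4 Genericity analysis

Throughout this section, Assumption 2.1 holds. Since $X$ is a countable union of open boxes with compact closure in $X$, it suffices to treat one such box. All sets below are then definable.

We use the following standard facts about definable sets [6]. They are finite unions of $C^1$ cells. They are null unless they have interior. Dimension does not increase under projection, and a family of sets of dimension at most $\nu$ over a base $\mathcal B$ has total dimension at most $\dim\mathcal B+\nu$. Finally, definable selections exist and are $C^1$ off a set of smaller dimension.

### 4.1 Persistent failure of reducibility

Put $G(z,t,u):=(1,u)^\top\gamma(z,t)$, so that $z$ is feasible if and only if $G(z,\cdot)\ge0$ on $T\times\mathbb S$. A zero $(t,u)\in T\times\mathbb S$ of $G(z,\cdot)$ is called a *contact pair*. The vectors $(1,u)$ of the contact pairs over $t$ span $E_t$.

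Let $\Lambda(z)$ be the span of the gradients $\nabla_zG(z,t,u)$ over all contact pairs, and let $\Lambda_x(z)\subseteq\mathbb R^n$ be its projection onto the $x$-coordinates.

**Lemma 4.1.** *Suppose that the set of $(b,c)$ for which (1.1) has a KKT point $x$ with $(x,b)$ not reducible is not null. Then there is a nonempty definable $C^1$ manifold $M$ of feasible, nonreducible points such that*
$$
\mathrm{Tan}_zM=\Lambda(z)^\perp,\qquad \dim\Lambda(z)=\dim\Lambda_x(z)\le n\qquad(z\in M).
\tag{4.1}
$$

*Proof.* Let $\mathcal B_\nu$ be the set of feasible nonreducible $z$ with $\dim\Lambda_x(z)=\nu$. It is definable, because a failure of Definition 2.3(b) is witnessed by at most $n+1$ indices.

For given $z\in\mathcal B_\nu$, equation (2.1) confines $c$ to an affine space of dimension $\nu$. Hence $\dim\mathcal B_\nu+\nu\ge\dim\mathcal P+n$ for some $\nu$. Let $M$ be a $C^1$ cell of maximal dimension in this $\mathcal B_\nu$. Its codimension is at most $\nu$.

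For a contact pair $(t,u)$ of $z\in M$, the function $G(\cdot,t,u)$ is nonnegative on $M$ and vanishes at $z$. Thus $\mathrm{Tan}_zM\subseteq\Lambda(z)^\perp$. Since $\dim\Lambda(z)\ge\nu$, equality holds throughout. □

Until the proof of Theorem 4.6, we assume that such an $M$ exists. Define
$$
\mathcal H(z):=\{\beta\in\mathcal P\mid \eta^\top\beta(t)=0\ \text{ for all } t\in A(z),\ \eta\in E_t\},
$$
and let $\kappa(z)$ be its codimension in $\mathcal P$. By (4.1), we have $\kappa\le n$, and $(0,\beta)$ is tangent to $M$ for every $\beta\in\mathcal H$. A dot will denote the derivative of a function on $M$ in the direction $(0,\beta)$. This derivative is linear in $\beta\in\mathcal H$.

We shall repeatedly *shrink* $M$, in the following sense. Suppose that every $z\in M$ admits data that satisfy a definable condition and have one of finitely many discrete types. Then, on a nonempty open definable subset of $M$, the data can be chosen as $C^1$ functions of $z$ with constant type. The type always includes the faces containing the chosen indices, and whether those indices are smooth. Shrinking preserves (4.1).

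For $\beta\in\mathcal P$, write $\hat\beta(t,u):=(1,u)^\top\beta(t)$.

**Lemma 4.2.** *Let $(t(z),u(z))$ be a $C^1$ selection of contact pairs on $M$, with $t(z)$ in a fixed face. Let $\beta\in\mathcal H(z)$. If the derivative of $\hat\beta$ at $(t,u)$ in the direction $(\dot t,\dot u)$ is zero, then*
$$
\beta(t)\in\mathbb RJ(1,u),\qquad (1,u)^\top\beta'(t)\xi=0\quad(\xi\in C(t)).
$$

*Proof.* Take a $C^2$ chart $y$ on the product of the face and $\mathbb S$. The point $y(z)$ minimizes $G(z,\cdot)$. Hence $\nabla_yG(z,y(z))=0$ on $M$, and $H:=\nabla^2_{yy}G$ is positive semidefinite. Differentiation gives
$$H\dot y+\nabla_y\hat\beta=0.$$
The hypothesis yields $\dot y^\top H\dot y=0$. Therefore $H\dot y=0$, and so $\nabla_y\hat\beta=0$.

The $t$-part of this equation is the second assertion. The $u$-part says that $\tilde\beta(t)$ is parallel to $u$. Together with $\hat\beta(t,u)=0$, this gives the first assertion. □

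The next lemma converts every kind of nonreducibility into a short relation.

**Lemma 4.3.** *After shrinking $M$, every $z\in M$ admits a relation (3.1) with nodes $t_j\in A(z)$ and leading vectors in $E_{t_j}$, such that $k\le\kappa+1$. If $m\ge3$, the relation also satisfies $k+a\le\kappa+1$.*

*Proof.* Let $\Theta_z$ map $(\eta_t)\in\bigoplus_{t\in A(z)}E_t$ to the functional $\beta\mapsto\sum_t\eta_t^\top\beta(t)$ on $\mathcal P$. Its image is the annihilator of $\mathcal H$, which has dimension $\kappa$. After shrinking, $\Theta_z$ is injective either for no $z\in M$ or for all $z\in M$.

*Case 1: $\Theta_z$ is not injective.* Take an element of its kernel with minimal support. It is a relation without derivative, and its smooth nodes are null. After deleting any one node, the dimensions of the remaining spaces $E_{t_j}$ sum to at most $\kappa$. Hence $k\le\kappa+1$.

Let $m\ge3$, and let $r_0\ge a$ be the number of apex nodes. If there is a smooth node, deleting it gives $k-1+2r_0\le\kappa$. If there is none, then $3(k-1)\le\kappa$, and $k\ge2$ gives $2k\le\kappa+1$. In both cases $k+a\le\kappa+1$.

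*Case 2: $\Theta_z$ is injective.* Then $\bigoplus_tE_t$ maps isomorphically onto $\Lambda(z)$, and by (4.1) also onto $\Lambda_x(z)$. So Definition 2.3(b) holds, and some active index is degenerate. Shrink $M$ and select such an index $t_1(z)$.

We claim that there are $\xi\ne0$, $\eta_0\in E_{t_1}\setminus\{0\}$ and $\zeta\in\mathbb R^m$ with $\eta_0^\top J\zeta=0$ such that
$$
\eta_0^\top\beta'(t_1)\xi+\zeta^\top\beta(t_1)=0\qquad\text{for all }\beta\in\mathcal H.
\tag{4.2}
$$
There are three possibilities.

(i) *The index $t_1$ is smooth.* We may assume that $I^+:=\{i\mid\alpha_i>0\}$ is constant on $M$. Put
$$C^+:=\{\xi\mid\nabla h_i(t_1)^\top\xi=0,\ i\in I^+\}\supseteq C(t_1).$$
There is $\xi\in C^+\setminus\{0\}$ with $\xi^\top\nabla^2_{tt}l\,v=0$ for all $v\in C(t_1)$. If $C^+\ne C(t_1)$, this follows by counting dimensions. If $C^+=C(t_1)$, it follows because the Hessian is positive semidefinite but not positive definite on $C(t_1)$.

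Let $u(t):=-\tilde\gamma(z,t)/\|\tilde\gamma(z,t)\|$. The derivative of $\lambda$ with respect to $b$ in the direction $\beta$ is $(1,u(t))^\top\beta(t)$. Differentiating $\nabla_t\lambda=\sum_{i\in I^+}\alpha_i\nabla h_i$ along $M$, we obtain
$$
\nabla^2_{tt}l\,\dot t_1+\nabla_t\big[(1,u(t))^\top\beta(t)\big]_{t=t_1}=\sum_{i\in I^+}\dot\alpha_i\nabla h_i(t_1).
$$
Multiply by $\xi^\top$ and use $\dot t_1\in C(t_1)$. This gives (4.2) with $\eta_0=(1,u(t_1))$ and $\zeta=(0,u'(t_1)\xi)$. Since $\|u\|\equiv1$, we have $\eta_0^\top J\zeta=0$. (For $m=1$, take $\zeta=0$.)

(ii) *The index $t_1$ is an apex index but not a vertex.* Let $t=\chi(y)$ be a $C^2$ chart of its face, and put $\Gamma(z,y):=\gamma(z,\chi(y))$. This function takes values in the pointed cone $\mathcal K^m$ and vanishes at $y(z):=\chi^{-1}(t_1(z))$. Hence $\partial_y\Gamma(z,y(z))=0$ on $M$. With $H_\eta:=\nabla^2_{yy}(\eta^\top\Gamma)$, differentiation gives
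$$
H_\eta\dot y+\nabla_y(\eta^\top\beta\circ\chi)=0\qquad(\eta\in\mathbb R^m).
$$
The matrix $H_{\mathbf e}$ is positive semidefinite, and $H_{-\mathbf e}=-H_{\mathbf e}$. Since $m\ge2$, the unit sphere of $\mathbb R^m$ is connected. So the least eigenvalue of $H_{\eta_0}$ is zero for some unit vector $\eta_0$. Choose $v\ne0$ with $H_{\eta_0}v=0$. Then (4.2) holds with $\xi=\chi'(y)v$ and $\zeta=0$.

(iii) *The index $t_1$ is an apex index and a vertex.* Then $t_1$ is locally constant on $M$, and $\gamma'(\cdot,t_1)\xi\in\mathcal K^m$ on $M$ near $z$ for every $\xi\in D(t_1)$. By degeneracy, there are nonzero $\xi\in D(t_1)$ and $\eta_0\in\mathcal K^m$ with $\eta_0^\top\gamma'(z,t_1)\xi=0$. Thus $z$ locally minimizes $\eta_0^\top\gamma'(\cdot,t_1)\xi$ on $M$. This gives (4.2) with $\zeta=0$, and the claim is proved.

The functional in (4.2) annihilates $\mathcal H$, so it lies in the image of $\Theta_z$. Subtracting its expression as an element of that image gives a relation with a double node $t_1$ and with $\eta_1\in\zeta+E_{t_1}$. All its smooth nodes are null. If it has $r_0$ apex nodes, then $a\le2r_0$. Injectivity of $\Theta_z$ gives $r+(m-1)r_0\le\kappa$. Since $k=r+1$, both bounds follow. □

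### 4.2 Exclusion of short relations

Let $m\ge3$ and $n\le N(d,m)$, so that $\kappa\le2d+1$. Proposition 3.3 applies to the relations of Lemma 4.3. After shrinking, the same alternative holds throughout $M$, with $C^1$ data. We rule out the two alternatives in turn.

**Proposition 4.4.** *Alternative* (I) *cannot hold throughout $M$.*

*Proof.* Suppose that it does. Then $(t_j,u)$, $j=1,\dots,d+1$, are contact pairs. Fix $z\in M$, and put $w:=(1,u)$ and
$$
\mathcal V:=\{\beta\in\mathcal P\mid w^\top\beta\equiv0\},\qquad
\mathcal H_0:=\{\beta\in\mathcal H\cap\mathcal V\mid\dot u=0\},
$$
$$
\mathcal S:=\{\beta\in\mathcal V\mid\beta(t_j)\in\mathbb RJw,\ j=1,\dots,d+1\}.
$$
For $\beta\in\mathcal H_0$, the derivative of $\hat\beta$ at $(t_j,u)$ along $(\dot t_j,0)$ vanishes. Lemma 4.2 therefore gives $\mathcal H_0\subseteq\mathcal S$.

By Lemma 3.1(a), the space $\mathcal S$ has codimension $(m-2)(d+1)$ in $\mathcal V$. The $d+1$ functionals $\beta\mapsto w^\top\beta(t_j)$ are independent and annihilate both $\mathcal H$ and $\mathcal V$. So $\mathcal H\cap\mathcal V$ has codimension at most $\kappa-d-1$ in $\mathcal V$. The equation $\dot u=0$ adds at most $m-2$ conditions. Consequently,
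$$
(m-2)(d+1)\le\kappa-d-1+(m-2),
$$
that is, $\kappa\ge(m-1)d+1\ge2d+1$. Equality must hold throughout, and hence $\mathcal H_0=\mathcal S$.

In particular, the constant polynomial $Jw$ belongs to $\mathcal H$. Every contact pair $(t,v)$ thus satisfies $1-v^\top u=0$, that is, $v=u$. This implies $\mathcal V\subseteq\mathcal H$. Then $\mathcal H_0$ has codimension at most $m-2$ in $\mathcal V$, which contradicts $\mathcal H_0=\mathcal S$. □

**Proposition 4.5.** *Alternative* (II) *cannot hold throughout $M$.*

*Proof.* Suppose that it does, with the same coordinate $\tau$ and degree $e$ throughout $M$. Put $u(\tau):=\tilde w(\tau)/w_1(\tau)\in\mathbb S$, so that $(t_j,u(\tau_j))$ are contact pairs. Fix $z\in M$, and complete $\tau$ to affine coordinates $(\tau,\sigma)\in\mathbb R\times\mathbb R^{\ell-1}$ in which the line $L$ belonging to $z$ is $\{\sigma=0\}$.

For $\beta\in\mathcal H$, the polynomial $w(\tau)^\top\beta(\tau,0)$ has degree at most $d+e$ and has $r\ge d+e+1$ zeros. Thus
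$$
w(\tau)^\top\beta(\tau,0)\equiv0\qquad(\beta\in\mathcal H).
\tag{4.3}
$$

Write $t_j=(\tau_j,\sigma_j)$, and let $\Sigma_j$ be the projection of $C(t_j)$ onto the $\sigma$-coordinates. Put $s:=\dim\Sigma_1+\dim\Sigma_2$ and
$$
\mathcal H_0:=\{\beta\in\mathcal H\mid\dot w=0,\ \dot\sigma_1=\dot\sigma_2=0\}.
$$
For any $\beta\in\mathcal H$, we have $\dot\sigma_j\in\Sigma_j$. We also have $\dot w\in\mathbb R[\tau]_e^m$, $w^\top J\dot w\equiv0$ and $\deg\dot w_1<e$. By Lemma 3.2, the equation $w^\top Jy\equiv0$ defines a subspace of $\mathbb R[\tau]_e^m$ of dimension $m(e+1)-(2e+1)$. This subspace contains $w$, so the degree condition lowers the dimension by one more. Hence
$$
\operatorname{codim}\mathcal H_0\le\kappa+m(e+1)-2e-2+s.
\tag{4.4}
$$

Now let $\beta\in\mathcal H_0$. The nodes stay collinear on $M$, so $\dot\sigma_j$ is an affine function of $\tau_j$. It vanishes for $j=1,2$, and therefore for all $j$. As $\dot w=0$, the velocity of each contact pair $(t_j,u(\tau_j))$ is tangent to the curve $\tau\mapsto((\tau,0),u(\tau))$. By (4.3), the function $\hat\beta$ vanishes on this curve. So Lemma 4.2 applies at every node.

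Its first conclusion shows that the $2\times2$ minors of the matrix $[\beta(\tau,0),\,Jw(\tau)]$ vanish at all $\tau_j$. These minors have degree at most $d+e<r$, so they vanish identically. Since the components of $w$ have no common factor,
$$
\beta(\tau,0)=\psi(\tau)Jw(\tau)\quad\text{for some }\psi\in\mathbb R[\tau]_{d-e}.
\tag{4.5}
$$
From (4.5) and $w^\top Jw\equiv0$, we get $w^\top\partial_\tau\beta(\tau,0)\equiv0$. The second conclusion of Lemma 4.2 then gives
$$
w(\tau_j)^\top\partial_\sigma\beta(\tau_j,0)\,v=0\qquad(v\in\Sigma_j,\ j=1,2).
\tag{4.6}
$$

Let $\mathcal S\supseteq\mathcal H_0$ be the subspace of $\mathcal P$ defined by (4.5) and (4.6). As $\beta$ ranges over $\mathcal P$, the polynomials $\beta(\tau,0)$ and $\partial_\sigma\beta(\tau,0)$ can be prescribed independently, with degrees at most $d$ and $d-1$. Since $d\ge3$, the conditions (4.6) are independent, and
$$
\operatorname{codim}\mathcal S=m(d+1)-(d-e+1)+s.
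$$
Comparison with (4.4) yields
$$
\kappa\ge2d+1+(m-3)(d-e).
$$
Equality must hold, so $\kappa=2d+1$ and $\mathcal S=\mathcal H_0\subseteq\mathcal H$.

The space $\mathcal S$ contains $\|\sigma\|^2\mathbf e$ and $Jw(\tau)$. Since the first belongs to $\mathcal H$, every contact pair $(t,v)$ has $t\in L$. Since the second belongs to $\mathcal H$, every contact pair has $v=u(\tau)$. Thus every $\beta\in\mathcal P$ that satisfies the identity in (4.3) belongs to $\mathcal H$. This gives $\kappa\le d+e+1\le2d$, a contradiction. □

We can now prove the main result.

**Theorem 4.6.** *Suppose that Assumption 2.1 holds and that $n\le N(d,m)$. Then, for almost every $(b,c)\in\mathcal P\times\mathbb R^n$, every local minimizer of (1.1) is a KKT point, and $(x,b)$ is reducible for every KKT point $x$.*

*Proof.* If the second assertion fails, Lemma 4.1 provides a manifold $M$. For $m\le2$, Lemma 4.3 then gives a relation of length at most $n+1\le d+1$, contrary to Lemma 3.1(a). For $m\ge3$, Propositions 3.3, 4.4 and 4.5 give a contradiction.

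For the first assertion, apply the Fritz John conditions [4, 10] to the scalar constraints $G\ge0$. At a local minimizer that is not a KKT point, zero is a convex combination of the vectors $\nabla_xG(z,t,u)$ at contact pairs. Suppose that a feasible $x$ with this last property exists for a nonnull set of $b$. Then it can be chosen as a $C^1$ function $x(b)$ on an open set.

For a contact pair $(t,u)$ of $(x(b),b)$, the function $b^*\mapsto G(x(b^*),b^*,t,u)$ attains its minimum at $b$. Differentiating in the direction of the constant polynomial $\mathbf e$ gives $\nabla_xG^\top\dot x=-1$. This holds for all contact pairs with the same $\dot x$, so no convex combination of the gradients can vanish. □

**Remark 4.7.** The theorem also holds for finitely many constraints $g^s(x,t)+b^s(t)\in\mathcal K^{m_s}$ $(t\in T^s)$, each satisfying Assumption 2.1, when $n\le\min_sN(d,m_s)$. Here the sum in Definition 2.3(b) runs over all constraints. Lemma 4.1 is unchanged, and $\Theta_z$ is the direct sum of the maps for the separate constraints. After shrinking, one fixed constraint has a noninjective map or a degenerate index, and the remaining arguments apply with $\beta$ supported in that block. In the Fritz John argument, use the direction $\mathbf e$ in every block.

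The next corollary shows when the nonvanishing assumption of [14] is justified at KKT points.

**Corollary 4.8.** *Under the assumptions of Theorem 4.6, let $m\ge2$. For almost every $(b,c)$, the apex indices of all KKT points are vertices of $T$. If, in addition, $n<m$ or $T$ has no vertex, there are no apex indices. In that case, at each KKT point $x$ with an active index and for all sufficiently small $\varepsilon>0$, the set $T_\varepsilon(x)$ is finite and consists of nondegenerate indices with $\tilde\gamma\ne0$.*

*Proof.* Combine Theorem 4.6, Definition 2.2(b) and Proposition 2.4, noting that an apex index contributes $m$ to $\sum_t\dim E_t\le n$. □

## 5 Examples

### 5.1 Exactness of the threshold

We first show that (1.2) cannot be improved.

**Theorem 5.1.** *Let $d,m,\ell\ge1$, $n>N(d,m)$, $X=\mathbb R^n$ and $T=[-1,1]^\ell$. There are a convex quadratic $f$, linear when $n=N(d,m)+1$, and a polynomial $g$, affine in $x$, with the following property. For all sufficiently small $(b,c)$, problem (1.1) has a unique solution, this solution is a KKT point, and a whole edge of $T$ is active.*

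*If $N(d,m)\ge2$, then moreover no finite family of continuous functions $t_j(\cdot)$ with values in $T$ describes the feasible set near the solution as in Proposition 2.4.*

*Proof.* First let $\ell=1$ and $n=N(d,m)+1$. We construct $g$ and a smooth map $Q(x,b)\in\mathbb R[t]_{n-1}$ with three properties:

- $Q(0,0)=0$;
- $Q_0:=\partial_xQ(0,0)$ is an isomorphism;
- near $(0,0)$, feasibility is equivalent to $Q(x,b)\ge0$ on $[-1,1]$, and the active indices are the zeros of $Q(x,b)$.

For $m\le2$, let $p_x(t):=\sum_{i=0}^dx_{i+1}t^i$. If $m=1$, take $g=p_x$ and $Q=\gamma$. If $m=2$, take $g=(1+p_x,\,1-p_x)$ and $Q=\gamma_1-\gamma_2$, noting that $\gamma_1+\gamma_2>0$ for small $b$.

For $m\ge3$, let $e$ be the even member of $\{d,d+1\}$, so that $n=d+e+1$. Put
$$
w(t):=\big((1+t^2)^{e/2},\ \operatorname{Re}(1+\mathrm it)^e,\ \operatorname{Im}(1+\mathrm it)^e,\ 0,\dots,0\big).
$$
Then $w^\top Jw\equiv0$, $w_1>0$, and the components of $w$ have no common factor. By Lemma 3.2, there is a linear map $x\mapsto p_x\in\mathcal P$ such that $x\mapsto w^\top Jp_x$ is an isomorphism onto $\mathbb R[t]_{d+e}$. Take $g=w+p_x$ and
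$$
Q:=\gamma^\top J\gamma=2w^\top J(p_x+b)+(p_x+b)^\top J(p_x+b).
$$
This has degree at most $d+e$, and $\gamma_1>0$ on $[-1,1]$ for small $(x,b)$. So the three properties hold.

In all cases, put $f(x):=\int_{-1}^1(Q_0x)(t)\,dt$. For small $b$, we may use $q=Q(x,b)$ as a local coordinate in place of $x$. For small $(b,c)$, the derivative of the objective at $q=0$ is close to the functional $q\mapsto\int_{-1}^1q$. On the cone of polynomials that are nonnegative on $[-1,1]$, this functional is bounded below by a positive multiple of $\|q\|$. Hence $q=0$ is a strict local minimizer, and by convexity it is the unique solution.

Every index is active at this solution. A small positive constant $q$ gives a Slater point, so the solution is a KKT point.

Suppose that $N(d,m)\ge2$ and that finitely many continuous functions $t_j(\cdot)$ are given. Choose a quadratic $q$ that is positive at their values at the solution and negative somewhere in $[-1,1]$. For small $\delta>0$, the point with coordinate $\delta q$ satisfies the constraints at all the $t_j(\cdot)$ but is infeasible.

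For $\ell>1$, apply the construction to the first coordinate of $t$ and add $\sum_{i\ge2}(1+t_i)\mathbf e$ to $g$. For small $b$, the partial derivatives of $\gamma$ in the other coordinates lie in $\operatorname{int}\mathcal K^m$. The constraint at any index is then implied by the constraint at its projection onto the edge $t_2=\dots=t_\ell=-1$, and the preceding arguments apply.

For larger $n$, add variables that do not occur in $g$, and add the sum of their squares to $f$. □

Apex indices at vertices cannot be excluded either. Let $n=m\ge2$, $T=[-1,1]$, $f(x)=x_1$ and $g(x,t)=x+(1+t)\mathbf e$. For small $(b,c)$, the constraint is equivalent to $x+b(-1)\in\mathcal K^m$. The solution is $x=-b(-1)$, at which $t=-1$ is an apex index.

### 5.2 Random linear constraints

Because Theorem 4.6 allows nonlinear $g$, it also covers randomness in the coefficients of $x$.

**Corollary 5.2.** *Consider minimizing $f(x)+c^\top x$ over $\mathbb R^n$ subject to*
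$$F^s(t)x-b^s(t)\in\mathcal K^{m_s}\qquad(t\in T,\ s=1,\dots,S),$$
*where $f$, $b^s$ and $T$ are fixed and satisfy Assumption 2.1, and the matrices $F^s$ have entries in $\Pi_d$. If $n\le\min_sN(d,m_s)$, then for almost every $(F^1,\dots,F^S,c)$, every nonzero KKT point is reducible.*

*Proof.* On the half-space $X=\{\pm x_i>0\}$, divide all constraints by $|x_i|$. This changes neither the KKT points nor reducibility. The $i$th columns of the matrices $\pm F^s$ now enter as additive polynomial perturbations. Fix the other columns and apply Remark 4.7. The exceptional set is a countable union of definable sets, hence measurable, so Fubini's theorem applies. The $2n$ half-spaces cover $\mathbb R^n\setminus\{0\}$. □

In Experiment 3 of [14], we have $n=10$, $d=5$ and $m_s\ge10$, and the origin is strictly feasible. Since $N(5,m_s)=11$, the solutions of those test problems are reducible with probability one when the coefficients are drawn independently from continuous uniform distributions. For scalar constraints of the same degree, the guarantee would stop at five variables.

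## 6 Concluding Remarks

For tame SISOCPs whose index set satisfies the linear independence constraint qualification, we found the exact number of variables up to which a random linear tilt and a random polynomial offset of degree $d$ guarantee local reduction at all KKT points. The result concerns KKT points, and it makes no claim about the regularity of the iterates of an algorithm. It also requires every component of the constraint to be perturbed, so it does not directly cover Chebyshev approximation problems in which only the target function is random. We do not know whether the same threshold holds for smooth data that are not tame, or what the threshold is for the positive semidefinite cone.
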